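# Ordering bagged nearest neighbour classifiers by resample size

Claude

*Autonomous unpublished manuscript*

**Summary.** The limiting risk of the $k$-nearest-neighbour classifier decreases as $k$ runs through the odd integers, whatever the populations. We ask whether bagged nearest neighbour classifiers are ordered in the same way by the sampling fraction $l$. Strictly they are not: there are two fractions, both near 0.62, of which the smaller is worse in every non-degenerate problem. Nevertheless, when $l$ is small, reducing it by $l^{0.78/l}$ or more lowers the limiting risk in all non-degenerate problems at once. That amount cannot be replaced by $\exp(-l^{-1-\varepsilon})$ for any $\varepsilon>0$. The greatest harm that can be done by reducing a fraction not exceeding $l$ lies between $l^{5.93/l}$ and $l^{1.48/l}$. At sufficiently low noise levels $u$ it equals $u^{\{\alpha+o(1)\}/l}$, where $\alpha=1.482\ldots$ is an explicit constant.

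*Keywords*: Bagging; Bernoulli convolution; Bootstrap; Dominance; Exponential tilting; Local limit theorem; Sampling fraction; Weighted majority

## 1. Introduction

Bagging (Breiman, 1996) turns the nearest neighbour classifier into a family of classifiers, indexed by the ratio $l$ of resample size to sample size. Hall and Samworth (2005) found the limiting risk of each member. Under with-replacement resampling it equals that of the ordinary nearest neighbour rule for $l\geqslant\log 2$, and it approaches the Bayes risk as $l\to0$. It is natural to suppose that it falls steadily in between, so that a smaller resample is always better in the limit. The corresponding property of $k$-nearest-neighbour rules is classical (Cover and Hart, 1967; Devroye *et al.*, 1996, chapter 5).

In this paper we determine how nearly true the supposition is. We show that it fails for every non-degenerate pair of populations. Our main result, however, is that it becomes true for all populations simultaneously if we decline to compare fractions that are superexponentially close, as a function of $1/l$. We also bound the harm that can be done by moving to a smaller fraction. The constant in the exponent of that bound is shown to be the best possible.

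Earlier work on the bagged classifier has concentrated on fractions that tend to 0 with the sample size. Biau and Devroye (2010) proved universal consistency, Biau *et al.* (2010) obtained rates in regression and Samworth (2012) expanded the regret under smoothness conditions. Those results do not compare two fixed fractions. Distribution-free comparisons are available for other weighted rules: Bailey and Jain (1978) showed that equal weights are asymptotically best among weightings of $k$ neighbours. We know of no earlier result that orders two fractions below $\log 2$ for all populations. Reducing $l$ does make the weights more equal in the sense of majorization, but the comparison theorem of Proschan (1965) needs symmetric log-concave summands and does not apply to class labels.

The difficulty is that the limiting vote is a biased Bernoulli convolution, which need not have a density; see Peres *et al.* (2000). Even expectations of Hölder functions under such laws can fail to be differentiable in the parameter (Fu, 2026). An Edgeworth expansion of fixed order has an error that is a power of $l$, and it is not uniform as the noise level tends to 0. We therefore combine exponential tilting with the Fourier argument of Erdős (1940) and Kahane (1971), as developed for a fixed parameter by Kaufman (1984) and Mosquera and Shmerkin (2018). Low noise levels, and the lower bounds, are treated by counting configurations of neighbours. Our explicit example uses points with unique expansions, whose role as quantiles of Bernoulli convolutions was described by Bandt (2018).

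## 2. Limiting risk, and basic properties

### 2.1. The bagged classifier

Training samples of sizes $m$ and $n$ are drawn from continuous densities $f$ and $g$ on $\mathbb R^d$. The prior probabilities are $p$ and $1-p$, and $m/(m+n)\to p\in(0,1)$. We call $(p,f,g)$ a *problem*. The bagged classifier takes the majority vote of nearest neighbour rules computed from infinitely many resamples, of sizes $m_1$ and $n_1$, where $m_1/m\to l$ and $n_1/n\to l>0$. Put $\rho=e^{-l}$ if resampling is with replacement and $\rho=1-l$ otherwise, and let $q=pf/\{pf+(1-p)g\}$.

Theorem 2 of Hall and Samworth (2005) states that the risk converges to

$$\mathrm{err}(l)=p\int\{1-P(\rho,z)\}f(z)\,\mathrm dz+(1-p)\int P(\rho,z)\,g(z)\,\mathrm dz .$$

Here $P(\rho,z)=P\{\sum_{j\geqslant0}(1-\rho)\rho^jJ_j>\frac12\}$, and the $J_j$ are independent 0–1 variables with mean $q(z)$.

We work with $\rho=e^{-l}$. Since $-\log(1-l)=l+O(l^2)$, with derivative tending to 1, theorems 1–3 below hold equally for resampling without replacement.

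For $\omega\subseteq\{0,1,2,\ldots\}$ define

$$w_j(l)=(1-e^{-l})e^{-lj},\qquad F_\omega(l)=\sum_{j\in\omega}w_j(l),\qquad Q(l,u)=P_u\{F_\omega(l)>\tfrac12\},$$

where under $P_u$ each $j$ belongs to $\omega$ independently with probability $u$. The set $\omega$ represents the ranks of those neighbours whose labels disagree with the Bayes rule.

Let $Z$ have density $pf+(1-p)g$, and call $U=\min\{q(Z),1-q(Z)\}$ the *noise level*. Bernoulli convolutions have no atoms, and so

$$\mathrm{err}(l)=\mathrm{err}_{\mathrm{Bayes}}+E\{(1-2U)\,Q(l,U)\}. \tag{2.1}$$

A problem is *non-degenerate* if $P(0<U<\frac12)>0$; otherwise $\mathrm{err}(l)$ is constant. Every constant noise level $U\equiv u$ is possible. To see this, take $p=\frac12$, $f=(1-u)f_1+uf_2$ and $g=uf_1+(1-u)f_2$, where $f_1$ and $f_2$ have disjoint supports.

### 2.2. Two constants

Reducing $l$ transfers weight from near neighbours to distant ones. This corrects some decisions and spoils others. When noise is low, what matters is how many disagreeing neighbours each outcome requires.

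If $\omega$ consists of the integers between $a/l$ and $b/l$ then, as $l\to0$,

$$F_\omega(l)\to e^{-a}-e^{-b},\qquad l\,F_\omega'(l)\to be^{-b}-ae^{-a}.$$

Taking $a=0$, we see that about $\log(2)/l$ disagreeing neighbours can produce a decision that is about to be corrected. A decision that is about to be spoiled needs $F_\omega=\frac12$ and $F'_\omega\leqslant0$. The boundary case is

$$e^{-a}-e^{-b}=\tfrac12,\qquad ae^{-a}=be^{-b}. \tag{2.2}$$

Subject to the first equation, $be^{-b}-ae^{-a}$ is a strictly increasing function of $e^{-b}\in(0,\frac12)$, and it changes sign. Hence equations (2.2) have a unique solution, $a=0.435\ldots$ and $b=1.917\ldots$. From now on $a$ and $b$ denote these values, and

$$\alpha=b-a=1.482\ldots,\qquad \gamma=\alpha-\log2=0.789\ldots.$$

## 3. Comparison of sampling fractions

### 3.1. Main results

*Theorem 1.* For each $\varepsilon\in(0,\gamma)$ there is $l_0>0$ such that, if $l\leqslant l_0$ and

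$$0<l'\leqslant l-l^{(\gamma-\varepsilon)/l}, \tag{3.1}$$

then $\mathrm{err}(l')<\mathrm{err}(l)$ in every non-degenerate problem. Furthermore, there are absolute constants $c_0,C_0>0$ such that, for problems with $U\geqslant u_0\geqslant C_0\,l\log(1/l)$ almost surely, the term subtracted in condition (3.1) may be replaced by $\exp\{-\exp(c_0u_0/l)\}$.

The constant $l_0$ does not depend on the densities, the prior probabilities or the dimension. The second assertion shows that, when $f/g$ is bounded away from 0 and $\infty$, the risk is monotone down to a doubly exponentially small scale.

The constant $\gamma$ arises as follows. A correction needs about $\gamma/l$ fewer disagreeing neighbours than a spoiled decision. Each of these spare neighbours can be placed so as to reduce the distance between the vote and $\frac12$ by a factor of order $l$. Corrections that are more probable than all spoiled decisions together can therefore be found in any interval of length roughly $l^{\gamma/l}$.

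Our second result covers all pairs of fractions, however close.

*Theorem 2.* For each $\varepsilon\in(0,\alpha)$ there is $l_0>0$ such that, in every problem and for all $0<l'<l\leqslant l_0$,

$$\mathrm{err}(l')\leqslant\mathrm{err}(l)+E\{\min(U,l)^{(\alpha-\varepsilon)/l}\}. \tag{3.2}$$

Theorems 1 and 2 are derived in Appendix A.4, from lemmas in Appendices A.1–A.3.

### 3.2. Width and height of reversals

Call a pair $l_2<l_1$ a *reversal* if $\mathrm{err}(l_2)>\mathrm{err}(l_1)$ in some problem.

*Theorem 3.* Let $\beta>0$ and $\nu>\alpha(1+\beta^{-1})$. For all sufficiently small $l$ there are $l_2<l_1<l$, with $l_2/l\to1$ as $l\to0$, such that $l_1-l_2\geqslant\exp(-l^{-1-\beta})$ and

$$Q(l_2,u)-Q(l_1,u)\geqslant u^{\nu/l}\qquad\text{for all }0<u\leqslant l^{1+\beta}.$$

The proof is in Appendix A.5. Taking $\beta$ large and using equation (2.1), we see that $\alpha$ in inequality (3.2) cannot be replaced by any larger constant.

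Let $W(l)$ be the supremum of $l_1-l_2$ over reversals with $l_1\leqslant l$. Let $H(l)$ be the supremum of $\mathrm{err}(l_2)-\mathrm{err}(l_1)$ over the same pairs and over all problems. Theorems 1–3 give, as $l\to0$,

$$\exp\{-l^{-1-o(1)}\}\leqslant W(l)\leqslant l^{\{\gamma-o(1)\}/l},\qquad l^{\{4\alpha+o(1)\}/l}\leqslant H(l)\leqslant l^{\{\alpha-o(1)\}/l}.$$

For the first lower bound take $\beta$ small, and for the second take $\beta=1$ and $u=l^2$. In particular, $\log\log\{1/W(l)\}\sim\log(1/l)$, and $\log\{1/H(l)\}$ is of exact order $l^{-1}\log(1/l)$.

We have not closed the remaining gaps in the bounds for $W$ and $H$, so we do not claim that $\gamma$ is optimal. Nor have we computed $l_0$. All the results concern the large sample limit at fixed fractions. In a finite sample a very small resample also introduces bias, which is the effect analysed by Samworth (2012).

## 4. A reversal common to all problems

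The reversals in theorem 3 are established for low noise levels. For larger fractions there is a reversal that occurs at every noise level. Let $\rho_1=0.53758\ldots$ and $\rho_2=0.53790\ldots$ be the respective solutions in $[0.537,0.539]$ of

$$\rho-\rho^5+(1-\rho)(\rho^7+\rho^{10})+\frac{\rho^{12}}{1+\rho}=\frac12,\qquad \rho-\rho^5+\frac{\rho^7}{1+\rho+\rho^2}=\frac12. \tag{4.1}$$

*Theorem 4.* In every non-degenerate problem, the limiting risk is strictly greater when $\rho=\rho_2$ than when $\rho=\rho_1$.

To five decimal places the two fractions are 0.62066 and 0.62008 with replacement, and 0.46241 and 0.46210 without. In each case the smaller is inadmissible. Thus there is no non-degenerate problem in which a smaller resample is always at least as good.

The effect is far too small to appear in a simulation of ordinary size. When $U\equiv\frac14$, the exact formula in Appendix A.6 gives a difference in risk of about $5.7\times10^{-7}$.

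## Appendix A: Technical details

Throughout, $l$ is sufficiently small, and $c$ and $C$ are positive constants that may change from line to line. These constants, and the $O$- and $o$-terms, may depend on fixed exponents such as $\beta$ and $\nu$, but not on $u$ or $\omega$. We use repeatedly the elementary relations

$$\frac{w_j'(s)}{w_j(s)}=\frac1{e^s-1}-j\leqslant\frac1s,\qquad |F_\omega'(s)|\leqslant\frac Cs,\qquad |F''_\omega(s)|\leqslant\frac C{s^2},\qquad \sum_j\frac{w_j'(s)^2}{w_j(s)}\leqslant\frac C{s^2}, \tag{A.1}$$

valid for $0<s\leqslant1$.

### A.1. A bound for characteristic functions

The proof of the first lemma is a form of the Erdős–Kahane argument. The division into residue classes was used for a related purpose by Mosquera and Shmerkin (2018).

*Lemma 1.* There is $c_1>0$ with the following property. Let $u/l$ be sufficiently large, $\eta=\exp(-c_1u/l)$, $0<s\leqslant l$ and $\rho=e^{-s}$. Then $\Psi(t)=\exp\{-u\sum_{j\geqslant0}\sin^2(t\rho^j)\}$ satisfies $\int_1^T\Psi(t)\,\mathrm dt\leqslant\eta T^\eta$ for all $T\geqslant1$.

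*Proof.* If $t\geqslant1$ then at least $c/s$ of the numbers $t\rho^j$ lie in $[\frac12,1]$. Therefore $\Psi(t)^{1/2}\leqslant e^{-cu/l}$.

Next put $k=\lceil1/s\rceil$ and $\Lambda=\rho^{-k}\in[e,e^2]$, and write $\|x\|$ for the distance from $x$ to the nearest integer. Group the indices $j$ by residue modulo $k$. The inequality of arithmetic and geometric means, a change of variable in each class and the bound $|\sin(\pi x)|\geqslant2\|x\|$ give

$$\int_0^T\Psi(t)^{1/2}\,\mathrm dt\leqslant C\int_0^T\exp\Big(-2uk\sum_{i\geqslant0}\|x\Lambda^{-i}\|^2\Big)\mathrm dx .$$

Let $n_i$ be the integer nearest to $x\Lambda^{-i}$. Choose $I\leqslant2+\log T$ such that $T\Lambda^{-I}<\frac12$, so that $n_I=0$. Since $|n_i-\Lambda n_{i+1}|\leqslant\|x\Lambda^{-i}\|+\Lambda\|x\Lambda^{-i-1}\|$, the integrand is at most

$$\exp\Big\{-c(u/l)\sum_{i<I}(n_i-\Lambda n_{i+1})^2\Big\}.$$

Each sequence $(n_i)$ corresponds to a set of $x$ of measure at most 1. Also, for every real $y$,

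$$\sum_{j\in\mathbb Z}\exp\{-c(u/l)(j-y)^2\}\leqslant1+C\exp\{-cu/(4l)\}.$$

Summing successively over $n_0,\ldots,n_{I-1}$ gives $\int_0^T\Psi^{1/2}\leqslant C(1+Ce^{-cu/l})^{2+\log T}$. Multiply this by the bound in the first paragraph, and take $c_1$ small enough to absorb the constants. ∎

### A.2. Moderate and high noise

*Lemma 2.* There are $c_0,C_0>0$ such that, if $C_0\,l\log(1/l)\leqslant u<\frac12$ and $l-l^3\leqslant l'<l$, then $\tau=\exp\{-\exp(c_0u/l)\}$ satisfies $\tau\leqslant\exp(-l^{-3})$, and

$$Q(l,u)-Q(l',u)>(1-2u)\exp(-l^{-2})\,(l-l'-\tau).$$

*Proof.* Take $c_0=c_1/4$, and $C_0$ so large that $\eta\leqslant l^{12}$. Then $\tau=\exp(-\eta^{-1/4})\leqslant\exp(-l^{-3})$. Put

$$\sigma=\exp(-\eta^{-1/2}),\qquad h=\tfrac12\log\{(1-u)/u\},\qquad\kappa=\tanh h=1-2u,$$

and note that $h\leqslant C\kappa\log(1/l)$.

Let $\xi_j=1$ if $j\in\omega$ and $\xi_j=-1$ otherwise. For $s\in[l-l^3,l]$ write $\rho=e^{-s}$ and $S=\sum\rho^j\xi_j$, so that $Q(s,u)=P_u(S>0)$. Define $\tilde Q(s)=E\{\Phi(S/\sigma)\}$, where $\Phi$ is the standard normal distribution function. It suffices to prove that

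$$\tilde Q'(s)\geqslant\kappa\exp(-l^{-2}),\qquad|Q(s,u)-\tilde Q(s)|\leqslant\tfrac13\kappa\tau\exp(-l^{-2}). \tag{A.2}$$

*Step 1: tilting.* Let $M=E(e^{2hS})$; then $M\geqslant\exp\{-2h/(1-\rho)\}$. Under the measure with density $e^{2hS}/M$ the $\xi_j$ are independent, with means $\mu_j=\tanh\{h(2\rho^j-1)\}$. Thus $|\mu_j|\leqslant\kappa$ and $1-\mu_j^2\geqslant2u$. Put

$$\phi_j(t)=\cos(t\rho^j)+\mathrm i\mu_j\sin(t\rho^j),\qquad \Pi(t)=e^{2\mathrm ih\sigma^2t}\prod_{j\geqslant0}\phi_j(t),\qquad\Delta=-\sum_j j\rho^j\mu_j,$$

and let $\Pi_j$ be $\Pi$ with the factor $\phi_j$ omitted. Since $\mathrm dS/\mathrm ds=-\sum j\rho^j\xi_j$, completing the square and Fourier inversion give

$$\tilde Q'(s)=\frac{Me^{2h^2\sigma^2}}{2\pi}\int_{-\infty}^\infty G(t)\,e^{-\sigma^2t^2/2}\,\mathrm dt,$$

$$G(t)=\Delta\operatorname{Re}\Pi(t)+\sum_jj\rho^j(1-\mu_j^2)\sin(t\rho^j)\operatorname{Im}\Pi_j(t).$$

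The quantity $(1-\rho)\sum\rho^j\mu_j$ is an upper Riemann sum, of mesh $1-\rho$, for $\tanh\{h(2x-1)\}$ on $[0,1]$. That function has integral 0 and total variation $2\kappa$. Hence $0\leqslant\sum\rho^j\mu_j\leqslant2\kappa$.

With $j_0=\log(2)/s$, all the products $(j_0-j)\mu_j$ are non-negative, and $\mu_j\geqslant0.4\kappa$ for $j\leqslant j_0/2$. Writing $\Delta=\sum(j_0-j)\rho^j\mu_j-j_0\sum\rho^j\mu_j$, we obtain $c\kappa l^{-2}\leqslant\Delta\leqslant C\kappa l^{-2}$.

*Step 2: the integral.* Suppose that $|t|\leqslant l^{2/5}$. Then $\arg\phi_j=\mu_jt\rho^j+O(\kappa|t|^3\rho^{3j})$. Therefore $\Pi$ and all the $\Pi_j$ have argument $O(\kappa l^{1/5})$. Also $|\Pi_j|\leqslant2|\Pi|$, and it follows that $G\geqslant c\kappa l^{-2}|\Pi|$. Since $|\Pi|\geqslant\prod\cos(t\rho^j)\geqslant c$ for $|t|\leqslant l^{1/2}$, this range contributes at least $c\kappa l^{-3/2}$ to the integral.

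For the remaining $t$ we use $|\phi_j|\leqslant\exp\{-\frac12(1-\mu_j^2)\sin^2(t\rho^j)\}$, together with

$$\Big|\operatorname{Im}\prod_jz_j\Big|\leqslant\sum_j|\operatorname{Im}z_j|\prod_{i\neq j}|z_i|,\qquad\sum_j|\sin(t\rho^j)|\leqslant Cl^{-1}(1+\log^+|t|).$$

These imply that

$$|G(t)|\leqslant C\kappa l^{-3}(1+\log^+|t|+\sigma^2|t|)\exp\Big\{-\tfrac12\sum_j(1-\mu_j^2)\sin^2(t\rho^j)\Big\}.$$

At least $c/\{l\log(1/l)\}$ indices satisfy $|2\rho^j-1|\leqslant1/(2+2h)$, and for these $|\mu_j|\leqslant\frac12$. On $l^{2/5}\leqslant|t|\leqslant1$ the exponential is therefore at most $\exp\{-cl^{-1/5}/\log(1/l)\}$, and the contribution is $o(\kappa)$.

For $|t|\geqslant1$ the exponential is at most $\Psi(t)$. By lemma 1 the range $1\leqslant|t|\leqslant\sigma^{-2}$ contributes $O(\kappa l^{-3}\eta^{1/2})=o(\kappa)$. Because of the Gaussian factor, the range $|t|>\sigma^{-2}$ contributes $O(\kappa l^{-3}\sigma)=o(\kappa)$. With the lower bound on $M$, this proves the first part of result (A.2).

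*Step 3: removing the smoothing.* Consider independent signs, each positive with a probability in $[u,\frac12]$, and let $S_j=\sum_{i\neq j}\rho^i\xi_i$. We claim that

$$P(S_j\in\mathcal J)\leqslant2x^{u/2}\quad\text{for every interval }\mathcal J\text{ of length }x. \tag{A.3}$$

Assume that $0<x\leqslant1$, and put $I=\lfloor\frac12\log(1/x)\rfloor$. With $k$ and $\Lambda$ as in lemma 1, choose $r\in\{0,1\}$ not congruent to $j$ modulo $k$. Condition on all signs except those with indices $r,r+k,\ldots,r+(I-1)k$. The possible values of $S_j$ are then separated by at least $2\rho\Lambda^{1-I}\{1-(e-1)^{-1}\}>x$. Each has probability at most $(1-u)^I$, which proves the claim.

Now $Q-\tilde Q=E\{\chi(S)\}$, where $\chi(x)=E\{1(x>0)-1(x+\sigma V>0)\}$ and $V$ is standard normal. Away from 0 the function $\chi$ is odd and continuous, so this expectation vanishes for fair signs.

Replace the signs by fair ones, one at a time. The resulting sums converge in law to the fair sum, which has no atoms. The $j$th replacement changes the expectation by $\frac12\kappa\,|E\{\chi(S_j+\rho^j)-\chi(S_j-\rho^j)\}|$ in absolute value. Given $V$, the combination of four indicators that appears here vanishes unless $S_j$ lies in one of two intervals of length $\min(\sigma|V|,2\rho^j)$. By inequality (A.3),

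$$|Q-\tilde Q|\leqslant C\kappa\sum_j(\sigma\rho^j)^{u/4}\leqslant C\kappa l^{-2}\sigma^{u/4}\leqslant C\kappa l^{-2}\exp(-\tfrac14l^{-2}\eta^{-1/4}).$$

The last step uses $u\geqslant l$ and $\eta^{-1/4}\geqslant l^{-3}$. The second part of result (A.2) follows. ∎

### A.3. Low noise

*Lemma 3.* Fix $x>0$. Uniformly in $0<u\leqslant C_0\,l\log(1/l)$ and $l-l^3\leqslant l'<l$,

(a) $P_u\{F_\omega(l')>\frac12\geqslant F_\omega(l)\}\leqslant u^{\{\alpha-o(1)\}/l}$, and

(b) if $l-l'\geqslant l^{x/l}$, then $P_u\{F_\omega(l)>\frac12\geqslant F_\omega(l')\}\geqslant u^{\{\log2+x+o(1)\}/l}$.

*Proof of part (a).* On the event in question, $F_\omega'$ is negative somewhere in $(l',l)$. By expression (A.1), $F_\omega(l)\geqslant\frac12-Cl^2$ and $l\,F_\omega'(l)\leqslant Cl^2$.

Let $\lambda_1+\lambda_2(y-1)$ be the line that meets the graph of $e^y$ at $y=a$ and $y=b$. Both coefficients are positive, because $a<1<b$. Put $\varphi(y)=e^{-y}\{\lambda_1+\lambda_2(y-1)\}$. Then $\varphi\geqslant1$ precisely on $[a,b]$, and $\int_a^b\varphi=\lambda_1/2$ by equations (2.2). On our event,

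$$\sum_{j\in\omega}\varphi(lj)=l^{-1}\{\lambda_1F_\omega(l)-\lambda_2\,l\,F'_\omega(l)\}+O(1)\geqslant\frac{\lambda_1}{2l}-C .$$

By Markov's inequality the probability is at most

$$u^{\lambda_1/(2l)-C}\prod_{j\geqslant0}\{1-u+u^{1-\varphi(lj)}\}.$$

There are $O(1/l)$ factors with $\varphi(lj)>\frac12$, and each is at most $2u^{-\{\varphi(lj)-1\}_+}$. Every other factor is at most $1+u^{1/2}\log(1/u)\,\varphi(lj)_+\leqslant\exp\{\varphi(lj)_+\}$. Since $\int(\varphi-1)_+=\lambda_1/2-\alpha$, the probability does not exceed $e^{C/l}u^{\alpha/l-C}$. This is the required bound.

*Proof of part (b).* Write $w_j=w_j(l)$, $\delta=l-l'$ and $N=\lceil l^{-1}\log(1/\delta)\rceil$. We use the standard device of sprinkling. Represent $\omega$ as the union of independent random sets $\omega_1$ and $\omega_2$, with inclusion probabilities $u_1\leqslant u$ and $u_2=u/\log^2(1/l)$.

We have $u/l^{1/2}\to0$ and $Nu^3\to0$. Hence, with probability at least $\frac12$, both $F_{\omega_1}(l)\leqslant l^{1/2}$ and $\omega_1$ contains no three consecutive integers in $[0,N]$. Fix such an $\omega_1$.

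Start with the deficit $\frac12+\delta-F_{\omega_1}(l)$, and visit in increasing order the integers $j<N$ outside $\omega_1$. If $w_j$ does not exceed the current deficit, select $j$ and subtract $w_j$; otherwise reject $j$.

Let $j_1$ be the first integer rejected. All smaller integers are selected or lie in $\omega_1$. Therefore $1-e^{-lj_1}=\frac12+O(l^{1/2})$ and $lj_1\to\log2$.

Successive visits are at most 3 apart. It follows by induction that, after a visit to $j\geqslant j_1$, the deficit is less than $w_j$, and that each selection after $j_1$ multiplies the deficit by at most $1-e^{-3l}\leqslant3l$. A selection requires a deficit of at least $w_N\geqslant l\delta/4$. So there are at most $\{x+o(1)\}/l$ selections after $j_1$. The final deficit is less than $w_{N-3}<\delta$.

Since $u_2=u^{1+o(1)}$ and $u_2N=O(1/l)$, the probability that $\omega_2\cap[0,N)$ equals the selected set is at least $u^{\{\log2+x+o(1)\}/l}$. When this happens, $\frac12<F_\omega(l)\leqslant\frac12+2\delta$.

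The integers below $j_1$ then contribute $j_1e^{-lj_1}\sim\log(2)/(2l)$ to $F'_\omega(l)$. The rest of $\omega$ has total weight $O(l^{1/2})$. By expression (A.1) and the Cauchy–Schwarz inequality it contributes $O(l^{-3/4})$. Hence $F_\omega'\geqslant1/(4l)$ on $[l',l]$, and $F_\omega(l')\leqslant\frac12+2\delta-\delta/(4l)<\frac12$. ∎

### A.4. Proofs of theorems 1 and 2

Suppose first that $l^{(\gamma-\varepsilon)/l}\leqslant l-l'\leqslant l^3$. Lemma 2, and lemma 3 with $x=\gamma-\varepsilon$, show that $Q(l',u)<Q(l,u)$ for all $0<u<\frac12$.

If $l-l'>l^3$, apply this conclusion to $l$ and $l-\frac12l^3$. Condition (3.1) continues to hold with $l-\frac12l^3$ in place of $l$, so we may repeat the argument. After finitely many steps we reach the first case. Equation (2.1) now gives the first assertion of theorem 1. The second follows in the same way from lemma 2 alone, whose hypothesis on $u$ persists, and whose $\tau$ decreases, as $l$ decreases.

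For theorem 2 we need only consider $l-l'\leqslant l^3$. If $u\leqslant C_0\,l\log(1/l)$ then $u\leqslant\min(u,l)^{1-o(1)}$, and part (a) of lemma 3 gives

$$Q(l',u)-Q(l,u)\leqslant\min(u,l)^{(\alpha-\varepsilon)/l}.$$

For larger $u$, lemma 2 gives the stronger bound $\exp(-l^{-3})$. Now use equation (2.1).

### A.5. Proof of theorem 3

We construct many sets $A$ for which $F_A$ crosses $\frac12$ downwards. We then show that, for one of them, every nearby upward crossing requires more disagreeing neighbours. The reason is that adding distant neighbours moves downward and upward crossings in opposite directions.

Choose $0<\beta_0<\beta_1<\beta$, $\alpha_1>\alpha$ and $\theta>0$ such that

$$\alpha_1+\theta<\nu<(1+\beta_0)\theta. \tag{A.4}$$

This is possible because $\nu>\alpha(1+\beta^{-1})$. Put $M=\nu(1+\beta)/(\beta-\beta_1)$, and

$$L=\lceil l^{-1-\beta_0}\rceil,\quad k=\lceil\theta/l\rceil,\quad K=\lceil M/l\rceil,\quad N_0=(2k+2)L,\quad N=\lceil N_0\log(1/l)\rceil .$$

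*Step 1: candidate intervals.* By Section 2.2 there are $0<a_1<b_1$ with $e^{-a_1}-e^{-b_1}=\frac12$, $b_1e^{-b_1}<a_1e^{-a_1}$ and $b_1-a_1<\alpha_1$. Put $l_*=l-l^{3/2}$, and let $A_0$ consist of the integers in $[a_1/l_*,b_1/l_*)$. Then $|A_0|\leqslant\alpha_1/l$. Moreover $F_{A_0}(r_0)=\frac12$ at a point $r_0=l_*+O(l^2)$, and $\lambda=-1/F'_{A_0}(r_0)$ lies between $cl$ and $Cl$.

Put $\epsilon=\exp(-r_0L)$ and $\delta=\exp(-r_0N_0)$. Both are smaller than every power of $l$.

Choose integers $x_i\in[2iL,(2i+1)L)$ for $1\leqslant i\leqslant k$, and write $A_i=A_0\cup\{x_1,\ldots,x_i\}$ and $A=A_k$. There are $L^k$ possible sets $A$. For $|s-r_0|\leqslant\epsilon$ and $j\leqslant N$ we have

$$F'_{A_i}(s)=-\lambda^{-1}\{1+O(l)\},\qquad w_j(s)=w_j(r_0)\{1+O(l)\}.$$

Consequently $F_{A_i}(r_i)=\frac12$ at points $r_0<r_1<\ldots<r_k=r_0+O(\epsilon^2)$.

Put $l_2=r_k-\delta$ and $l_1=r_k+\delta$. These have the location and separation required by the theorem. For $r\in[l_2,l_1]$ write $s_i=r-r_{i-1}$. Since $\frac12-F_{A_{i-1}}(r)=w_{x_i}(r)+\ldots+w_{x_k}(r)+O(\delta/l)$,

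$$s_i=\lambda\,w_{x_i}(r_0)\{1+O(l)\},\qquad s_{i+1}\leqslant2\epsilon s_i,\qquad\delta\leqslant s_i\leqslant\epsilon. \tag{A.5}$$

If $\omega\cap[0,N_0)=A$ then $F_\omega(l_2)>\frac12$, and $F_\omega(l_1)\leqslant\frac12-c\delta/l+\delta<\frac12$. For $u\leqslant l^{1+\beta}$ we have $uN_0=o(1/l)$. Hence, by condition (A.4),

$$P_u\{F_\omega(l_2)>\tfrac12\geqslant F_\omega(l_1)\}\geqslant u^{|A|}(1-u)^{N_0}\geqslant3u^{\nu/l}. \tag{A.6}$$

It remains to choose $A$ so that the opposite event, $F_\omega(l_2)\leqslant\frac12<F_\omega(l_1)$, has probability at most $2u^{\nu/l}$. The probability that $\omega$ has $K$ or more elements below $N$ is at most

$$(eNu/K)^K\leqslant(ul^{-1-\beta_1})^K\leqslant u^{\nu/l}. \tag{A.7}$$

Call $\omega$ a *rival* of $A$ if it is infinite, has fewer than $K$ elements below $N$ and belongs to the opposite event.

*Step 2: zeros associated with a rival.* For a rival $\omega=\{y_1<y_2<\ldots\}$ there is $r\in[l_2,l_1]$ with $F_\omega(r)=\frac12$ and $F'_\omega(r)\geqslant0$. Put $\psi_t=\frac12-F_{\{y_1,\ldots,y_t\}}$ for $0\leqslant t\leqslant K$. Then $\psi_t(r)=\sum_{i>t}w_{y_i}(r)$, and by expression (A.1)

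$$w_{y_{t+1}}(r)\leqslant\psi_t(r)\leqslant\exp(-ry_{t+1}),\qquad\psi_t'(r)\leqslant\psi_t(r)/r. \tag{A.8}$$

Consider all functions $z\mapsto\frac12-F_B(lz)$ with $l\leqslant1$ and $|B|\leqslant K$. They are analytic and locally uniformly bounded on the right half-plane. They are at least $\frac14$ at $z=1/(8M)$, because $F_B(s)\leqslant|B|s$. They therefore form a normal family, no limit of which vanishes identically.

It follows that $\psi_t$ has at most $D$ zeros $\zeta$ in the disc $|z-l|\leqslant l/4$, counted with multiplicity, where $D$ depends only on $M$. It follows also that $|\psi_t|\geqslant c$ somewhere in the disc $|z-l|\leqslant l/8$. Write

$$\psi_t(z)=\Gamma(z)\prod_\zeta\{(z-\zeta)/l\}.$$

The maximum principle on $|z-l|\leqslant l/2$ gives $|\Gamma|<C$. Harnack's inequality, applied to $\log(C/|\Gamma|)$, then gives $|\Gamma|\geqslant c$ and $|\Gamma'/\Gamma|\leqslant C/l$ on $|z-l|\leqslant l/8$.

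Let $R_t$ be the smaller of $1/N$ and the distance from $r$ to the nearest zero. The factorization has three consequences.

(i) For complex $z$ with $|z-r|\leqslant R_t/2$, we have $c\leqslant|\psi_t(z)/\psi_t(r)|\leqslant C$ and $|\psi_t(z)/\psi_t(r)-1|\leqslant C|z-r|/R_t$. Also $\psi_t(r)\geqslant cR_t^D$.

(ii) If $R_t\leqslant2s_i$, some zero satisfies $s_i/2\leqslant|\zeta-r_{i-1}|\leqslant(6D+3)s_i$.

Suppose not. The zero nearest to $r$ is within $3s_i$ of $r_{i-1}$, and hence within $s_i/2$. Every zero within $s_i/2$ of $r_{i-1}$ has $\operatorname{Re}(r-\zeta)^{-1}\geqslant2/(3s_i)$. The other zeros together contribute at most $1/(6s_i)$ in absolute value to $\sum(r-\zeta)^{-1}$. Thus $\psi_t'(r)/\psi_t(r)\geqslant1/(2s_i)-C/l$, contradicting result (A.8).

(iii) If $y_{t+1}<N$ and $\psi_{t+1}(r)>l\,\psi_t(r)$, then $R_{t+1}\geqslant l^2R_t$.

Indeed, on $|z-r|\leqslant l^2R_t$ both $\psi_t$ and $w_{y_{t+1}}$ differ from their values at $r$ by at most $Cl^2\psi_t(r)$. Their difference $\psi_{t+1}$ therefore has no zero there.

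*Step 3: encoding a rival.* If $R_t>2s_k$ then property (i), with results (A.5) and (A.8), gives $\exp(-ry_{t+1})\geqslant c\delta^D$, and so $y_{t+1}<N$. Since $y_K\geqslant N$, some $t<K$ has $R_t\leqslant2s_k$.

Put $t_0=0$, and for $1\leqslant i\leqslant k$ let $t_i$ be the least $t$ with $R_t\leqslant2s_i$. Then $t_1\leqslant\ldots\leqslant t_k<K$. Call $B=\{y_1,\ldots,y_{t_k}\}$ the *stem* of the rival. All its elements are less than $N$.

To count the possible pairs $(A,B)$, list their entries in the order

$$y_1,\ldots,y_{t_1},\ x_1,\ y_{t_1+1},\ldots,y_{t_2},\ x_2,\ \ldots,\ x_k .$$

Consider $y_{t+1}$, where $t_{i-1}\leqslant t<t_i$. Its predecessors determine $\psi_t$ and $r_{i-1}$. As $R_t>2s_i$, property (i) determines $\psi_t(r)$ up to a bounded factor. By result (A.8) there are $O\{l^{-1}\log(1/l)\}$ possibilities for $y_{t+1}$. Call this entry *forced* if $R_t\geqslant s_i/l$ and $\psi_{t+1}(r)\leqslant l\,\psi_t(r)$. In that case $w_{y_{t+1}}(r_0)=\psi_t(r_{i-1})\{1+O(l)\}$, which leaves $O(1)$ possibilities.

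Next consider $x_i$. Its predecessors determine $r_{i-1}$ and the zeros of $\psi_{t_i}$. By property (ii) and result (A.5) there are $O(1/l)$ possibilities for $x_i$. Call it *forced* if $R_{t_i}\leqslant ls_i$. In that case $s_i=|\zeta-r_{i-1}|\{1+O(l)\}$ for one of the zeros, which again leaves $O(1)$ possibilities.

We claim that, if $1\leqslant i<k$ and $t_{i+1}-t_i\leqslant l^{-\beta_0/2}$, then one of $x_i,y_{t_i+1},\ldots,y_{t_{i+1}}$ is forced. Otherwise $R_{t_i}>ls_i$, and induction using property (iii) and result (A.5) gives

$$R_t\geqslant l^{1+2(t-t_i)}s_i\geqslant s_{i+1}/l\qquad\text{for }t_i\leqslant t\leqslant t_{i+1}.$$

This contradicts the definition of $t_{i+1}$. At least $k-1-Kl^{\beta_0/2}=k-o(1/l)$ entries are therefore forced.

*Step 4: choice of A.* If $|B|=t$, there are at most $4^{t+k}$ ways to specify which entries are of type $x$ and which are forced. The number of pairs $(A,B)$ with $|B|=t$ is thus at most

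$$\{C\log(1/l)\}^{t+k}\,l^{-t-o(1/l)}=l^{-t-o(1/l)},$$

uniformly in $t<K$. Multiply by $l^t$, sum over $t$ and average over the $L^k\geqslant l^{-(1+\beta_0)\theta/l}$ sets $A$. By condition (A.4), some $A$ satisfies $\sum_Bl^{|B|}\leqslant l^{\nu/l}$, where the sum is over the stems of its rivals.

Every such stem has $|B|\geqslant\nu/l$. For $u\leqslant l$, the probability that $\omega$ is a rival of this $A$ is therefore at most

$$\sum_Bu^{|B|}\leqslant(u/l)^{\nu/l}\sum_Bl^{|B|}\leqslant u^{\nu/l}.$$

Since $\omega$ is almost surely infinite, this bound and results (A.6) and (A.7) prove the theorem.

### A.6. Proof of theorem 4

Identify sets with 0–1 sequences, and let $v(\omega)=(1-\rho)\sum_{j\geqslant0}\rho^j\omega_j$. Put $w=011110010010$, and

$$\omega^{(1)}=w\,(10)^\infty,\qquad\omega^{(2)}=w\,(010)^\infty .$$

Equations (4.1) state that $v(\omega^{(i)})=\frac12$ when $\rho=\rho_i$.

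Let $\rho\in[0.537,0.539]$. In either sequence, the part that follows a 1 has value

$$y\geqslant(1-\rho)(\rho^2+\rho^5)>0.15>2-1/\rho,$$

so that $1-\rho+\rho y>\rho$. The part that follows any 0 other than the first does not begin with 11. It has value

$$y\leqslant1-\rho(1-\rho)<0.76<1/\rho-1,$$

so that $\rho y<1-\rho$. Examining the first digit of disagreement, we deduce that a sequence beginning with 0 has value above or below $v(\omega^{(i)})$ according as it is lexicographically above or below $\omega^{(i)}$.

Sequences beginning with 1 are handled by complementation, which replaces $v$ by $1-v$ and $P_u$ by $P_{1-u}$. The value of $Q$ at $\rho_2$ therefore exceeds its value at $\rho_1$ by $P_u(\mathcal I)-P_{1-u}(\mathcal I)$, where $\mathcal I$ is the set of sequences strictly between $\omega^{(2)}$ and $\omega^{(1)}$.

These are the sequences that begin with $w(10)^{i+1}0$, $w01(001)^i1$ or $w01(001)^i01$ for some $i\geqslant0$. With $\bar u=1-u$,

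$$P_u(\mathcal I)=u^6\bar u^6\sum_{i\geqslant0}\big(u^{i+1}\bar u^{\,i+2}+u^{i+2}\bar u^{\,2i+1}+u^{i+2}\bar u^{\,2i+2}\big).$$

The sum of the two terms $u\bar u^2$ and $u^2\bar u$ is symmetric in $u$ and $\bar u$. In every other term the exponent of $\bar u$ is at least that of $u$, and in some it is greater. Hence $P_u(\mathcal I)>P_{1-u}(\mathcal I)$ for $0<u<\frac12$, and equation (2.1) completes the proof.
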